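# Minimax Inequalities for Separately Continuous Quasiconcave-Quasiconvex Mappings with Cone-Convex Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F(x,z)$ be a compact-valued mapping from a product of two compact convex sets into a space ordered by a closed, convex, pointed cone $S$ with nonempty interior. Assume that $F$ is $S$-quasiconcave in $x$ and $S$-quasiconvex in $z$, in the sense of convex level sets. Assume also that each $F(x,z)-S$ is convex, which is automatic for vector-valued functions. Let $a$ be a vector such that every $x$ admits a $z$ with $F(x,z)\subset a-S$. We prove that if $F$ is separately continuous, then $a$ dominates a weakly maximal point of $\bigcup_xF(x,z)$ for some $z$. Thus neither proper quasiconcavity nor joint continuity is needed for this form of Ferro's minimax inequality. If $F$ is jointly continuous, the condition on the values can be dropped. Under the one-sided semicontinuity assumptions of Sion's theorem, with cone-convex values, the conclusion holds for $a+e$ whenever $e\in\operatorname{int}S$, and it can fail for $a$. We also show that a hypothesis used by Li, Chen, Teo and Yang in the set-valued case is insufficient.

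**Keywords:** Minimax inequality, set-valued mapping, cone quasiconvexity, separate continuity, weakly maximal point, continuous selection.

## 1 INTRODUCTION

In what follows, $X$, $Z$ and $V\neq\{0\}$ are real Hausdorff topological vector spaces, and $X_0\subset X$ and $Z_0\subset Z$ are nonempty convex sets. The space $V$ is ordered by a closed, convex, pointed cone $S$ with nonempty interior. We write $y\le y'$ if $y'-y\in S$, and $y<y'$ if $y'-y\in\operatorname{int}S$.

All set-valued mappings denoted by $F$ or $G$ have nonempty compact values in $V$. Such a mapping is *continuous* if it is upper and lower semicontinuous in the usual topological sense. We abbreviate $\bigcup_{x\in X_0}F(x,z)$ to $F(X_0,z)$, and similarly in the other variable.

**Definition 1.1** For $A\subset V$, put
$$\operatorname{Max}A=\{y\in A: A\cap(y+S)=\{y\}\},\qquad \operatorname{Max}_WA=\{y\in A: A\cap(y+\operatorname{int}S)=\emptyset\}.$$
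Replacing $S$ by $-S$ gives $\operatorname{Min}A$ and $\operatorname{Min}_WA$.

**Definition 1.2** A mapping $G$ on a convex set is

(i) *$S$-quasiconcave* if $\{u: y\in G(u)-S\}$ is convex for every $y\in V$;

(ii) *$S$-quasiconvex* if $\{u: G(u)\subset y-S\}$ is convex for every $y\in V$.

A mapping $G$ on a topological space is

(iii) *$S$-u.s.c.* if, for all $u_0$ and $e\in\operatorname{int}S$, we have $G(u)\subset G(u_0)+e-S$ for $u$ near $u_0$;

(iv) *$S$-l.s.c.* if $\{u: y\in G(u)-\operatorname{int}S\}$ is open for every $y\in V$.

A continuous mapping satisfies (iii) and (iv). Two stronger convexity notions are common in the literature. The mapping $G$ is *properly $S$-quasiconcave* if, for each $u\in[u_1,u_2]$, one of $G(u_1)$ and $G(u_2)$ lies in $G(u)-S$. It is *naturally $S$-quasiconvex* if $G(u)\subset\operatorname{co}(G(u_1)\cup G(u_2))-S$ for each $u\in[u_1,u_2]$. These properties imply (i) and (ii), respectively.

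For a real function $f$ and compact $X_0$, Sion's theorem [16] gives
$$\inf_{z\in Z_0}\max_{x\in X_0}f(x,z)=\max_{x\in X_0}\inf_{z\in Z_0}f(x,z),\tag{1}$$
provided that $f$ is upper semicontinuous and quasiconcave in $x$, and lower semicontinuous and quasiconvex in $z$. To describe the vector analogue, put
$$M(F)=\operatorname{Max}\bigcup_{x\in X_0}\operatorname{Min}_WF(x,Z_0),\qquad W(F)=\bigcup_{z\in Z_0}\operatorname{Max}_WF(X_0,z).$$
Ferro [2, 3] proved that
$$M(F)\subset\operatorname{Min}W(F)+S\tag{2}$$
for a jointly continuous vector-valued function on compact convex sets. He required it to be $S$-convex in $z$ and properly $S$-quasiconcave in $x$, and to satisfy
$$M(F)\subset\operatorname{Min}_WF(x,Z_0)+S\qquad\forall x\in X_0.\tag{3}$$
He asked whether $S$-convexity can be relaxed.

Li, Chen, Teo and Yang [7, Theorem 3.1] replaced $S$-convexity by natural $S$-quasiconvexity and stated the result for jointly continuous set-valued mappings. They assume (3), the same inclusion with some $\operatorname{Min}_WF(x_0,Z_0)$ in place of $M(F)$, and

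(H) each $x\in X_0$ admits a $z\in Z_0$ with $F(x,z)\subset M(F)-S$.

A version with a convex hull on the right of (2) is due to Li, Chen and Lee [6]. Later work treats other cone convexities [10], Ky Fan inequalities [20], and hierarchies of several mappings [8, 19]. Lin [9] and Patriche [15] consider discontinuous mappings, the latter under special transfer convexity conditions. Existence theorems for cone saddle points were obtained by Luc and Vargas [12] and by Tanaka [17], following Nieuwenhuis [14]. We know of no earlier result that derives an inclusion of Ferro's type from Definition 1.2(i)–(ii) and continuity assumptions on each variable separately.

We work with the set
$$\Gamma(F)=\{a\in V:\ \text{each }x\in X_0\text{ admits a }z\in Z_0\text{ with }F(x,z)\subset a-S\}.$$
In the setting of [7], the condition $M(F)\subset\Gamma(F)$ is the same as (3) when $F$ is single-valued, and the same as (H) when $V=\mathbb R$. Pointwise conditions of this kind already occur in [6]. Some change in (H) is unavoidable, because Example 3.1 satisfies all hypotheses of [7, Theorem 3.1] and violates (2).

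Suppose that $X_0$ is compact, that $F$ is $S$-quasiconcave in $x$ and $S$-quasiconvex in $z$, and that each $F(x,z)-S$ is convex. We prove two inclusions.

* If $Z_0$ is compact and $F$ is separately continuous, then $\Gamma(F)\subset W(F)+S$ (Theorem 3.1). For jointly continuous $F$, the values may be arbitrary compact sets, and $W(F)$ may be replaced by $\operatorname{Min}W(F)$.
* If $F$ is only $S$-u.s.c. in $x$ and $S$-l.s.c. in $z$, then $\Gamma(F)+\operatorname{int}S\subset W(F)+S$ (Theorem 3.2). For real functions this is (1). The term $\operatorname{int}S$ cannot be removed.

The method of [7] applies a scalar minimax equality to the composition of $F$ with Gerstewitz's function. That equality fails without proper quasiconcavity: for $f(x,z)=(x-z,z-x)$ on $[0,1]^2$, the composition is $|x-z|$. Fixed point arguments for best replies are also unavailable, since best replies need not have a closed graph without joint continuity. Instead, we assume that the inclusion fails and construct a continuous function $y(z)\in F(X_0,z)-\operatorname{int}S$ that avoids $a-S$. Brouwer's theorem then gives a contradiction. We use the following known results.

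**Lemma 1.1** (Browder [1]) *Let $T$ be a compact Hausdorff space, and let $\Phi(t)$, $t\in T$, be nonempty convex subsets of a Hausdorff topological vector space. If $\{t:v\in\Phi(t)\}$ is open for each $v$, then $\Phi$ has a continuous selection with values in the convex hull of finitely many points of $\Phi(T)$.*

**Lemma 1.2** (Namioka [13]) *Let $Y$ and $T$ be nonempty compact Hausdorff spaces, and let $g$ be a separately continuous function from $Y\times T$ into a metric space. There is a $t_0\in T$ such that $g$ is jointly continuous at every point of $Y\times\{t_0\}$. Consequently, $g(\cdot,t)\to g(\cdot,t_0)$ uniformly as $t\to t_0$.*

**Lemma 1.3** (see [7, Lemma 1.2]) *If $A\subset V$ is nonempty and compact, then $A\subset\operatorname{Min}A+S$ and $A\subset\operatorname{Max}A-S$.*

Section 2 develops the scalarization and selection tools. Section 3 contains the two minimax theorems, their corollaries and the examples.

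## 2 MONOTONE FUNCTIONS AND CONTINUOUS SELECTIONS

**Definition 2.1** Fix $k\in\operatorname{int}S$. Gerstewitz's function is $\xi(y)=\min\{t\in\mathbb R:y\le tk\}$. For a nonempty set $A\subset V$ that is bounded above in the order, put
$$d_A(y)=\sup\{t\in\mathbb R:y+tk\in A-S\}=\sup_{c\in A}\bigl(-\xi(y-c)\bigr).$$

The function $\xi$ is continuous, sublinear and nondecreasing, and $\xi(y+tk)=\xi(y)+t$. Moreover, $\xi(y)\le t$ if and only if $y\le tk$, and $\xi(y)<t$ if and only if $y<tk$; see [4]. Hence $\|y\|=\max\{\xi(y),\xi(-y)\}$ is a continuous norm, and $\|y\|\le t$ means $-tk\le y\le tk$.

The cone $S$ is closed for this norm and has the same interior as before. Compact sets remain compact, and continuous mappings into $V$ remain continuous. Our conclusions involve only $S$ and its interior, so **in all proofs we give $V$ this norm**. Continuity of a compact-valued mapping is then continuity for the Hausdorff distance, which we denote by $h$.

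**Lemma 2.1** *The functions $d_A$ have the following properties.*

(i) *$d_A$ is nonincreasing and $1$-Lipschitz, and $d_A(y+tk)=d_A(y)-t$.*

(ii) *$d_A(y)>0$ if and only if $y\in A-\operatorname{int}S$. Hence $\operatorname{Max}_WA=\{c\in A:d_A(c)\le0\}$.*

(iii) *For compact $A$, $d_A(y)\ge0$ if and only if $y\in A-S$.*

(iv) *If $A\subset B+tk-S$, then $d_A\le d_B+t$. In particular, $|d_A-d_B|\le h(A,B)$ for compact $A$ and $B$.*

(v) *If $G$ is $S$-u.s.c., then $(u,y)\mapsto d_{G(u)}(y)$ is upper semicontinuous. If $G$ is $S$-l.s.c., this function is lower semicontinuous.*

(vi) *If $G$ is $S$-quasiconcave, then $\{u:y\in G(u)-\operatorname{int}S\}$ is convex for every $y$.*

**Proof.** Parts (i)–(iv) follow directly from the two formulas for $d_A$. In (v), semicontinuity in $u$ follows from (iv) in the first case, and from (i) and (ii) in the second. The uniform Lipschitz bound in $y$ makes the semicontinuity joint. The set in (vi) is the nested union, over $\varepsilon>0$, of the convex sets $\{u:y+\varepsilon k\in G(u)-S\}$. $\square$

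**Lemma 2.2** *Let $X_0$ be compact, let $F$ be $S$-u.s.c. in $x$ and $S$-quasiconvex in $z$, and suppose that $0\in\Gamma(F)$. For every $r>0$ there is a polytope $P\subset Z_0$ such that each continuous $\tau:P\to X_0$ admits a $z\in P$ with $\xi<r$ on $F(\tau(z),z)$.*

**Proof.** By compactness of the values,
$$\Phi(x):=\{z:\xi<r\text{ on }F(x,z)\}=\bigcup_{t<r}\{z:F(x,z)\subset tk-S\}.$$
This set is nonempty and convex, and $\{x:z\in\Phi(x)\}$ is open. Lemma 1.1 gives a continuous selection $\sigma$ of $\Phi$ with values in a polytope $P\subset Z_0$. By Brouwer's theorem, $\sigma\circ\tau:P\to P$ has a fixed point $z$, and then $z\in\Phi(\tau(z))$. $\square$

**Lemma 2.3** *Let $F$ be $S$-quasiconcave in $x$ and $S$-l.s.c. in $z$. Let $T\subset Z_0$ be compact, and let $y:T\to V$ be continuous with $y(z)\in F(X_0,z)-\operatorname{int}S$ for all $z\in T$. Then there is a continuous $\tau:T\to X_0$ such that*
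$$y(z)\in F(\tau(z),z)-\operatorname{int}S\qquad\forall z\in T.$$
*If $F$ is also $S$-l.s.c. in $x$, then $\tau$ can be chosen so that $z\mapsto F(\tau(z),z)$ is $S$-l.s.c.*

**Proof.** By Lemma 2.1(v)–(vi), Lemma 1.1 applies to $\Phi(z)=\{x:y(z)\in F(x,z)-\operatorname{int}S\}$. It gives $\tau$, with values in a polytope $Q\subset X_0$.

For the last assertion, let $w\in F(\tau(z_1),z_1)-\operatorname{int}S$. The set $\{x\in Q:w\in F(x,z_1)-\operatorname{int}S\}$ is a neighborhood of $\tau(z_1)$ in $Q$. It therefore contains a polytope $\operatorname{co}\{x_1,\dots,x_p\}$ that is also such a neighborhood. For $z$ near $z_1$, the point $\tau(z)$ lies in this polytope, and $w\in F(x_j,z)-\operatorname{int}S$ for all $j$. Lemma 2.1(vi) gives $w\in F(\tau(z),z)-\operatorname{int}S$. $\square$

The next lemma raises a selection into the set $\{\xi>r\}$, although this set need not be convex.

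**Lemma 2.4** *Let $K\subset V$ be nonempty and compact, and suppose that $\xi\ge r+3\delta$ on $K$, where $r\in\mathbb R$ and $\delta>0$. Let $C$ be a closed subset of a compact Hausdorff space $T$. Let $G$ be $S$-l.s.c. on $T$, with each $G(t)-S$ convex, and let $y$ be a continuous selection of $G-\operatorname{int}S$. Assume that*
$$t\in C,\quad c\in G(t),\quad c\ge y(t)\quad\Longrightarrow\quad\operatorname{dist}(c,K)<\delta.\tag{4}$$
*Then $G-\operatorname{int}S$ has a continuous selection $y'\ge y$ such that $\xi(y'(t))>r$ for all $t\in C$.*

**Proof.** Choose a $\delta$-net $c_1,\dots,c_p$ in $K$. By the Hahn–Banach theorem, there are linear functionals $\varphi_j\le\xi$ with $\varphi_j(c_j)=\xi(c_j)$. Each has norm at most one and is nonnegative on $S$. Put $\varphi=\sum_j\varphi_j$. If $\operatorname{dist}(c,K)<\delta$, then $\|c-c_j\|<2\delta$ for some $j$, so $\varphi_j(c)>r+\delta$. For this $j$,
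$$w\le c,\quad\xi(w)\le r\quad\Longrightarrow\quad\varphi(c-w)\ge\varphi_j(c-w)>\delta.\tag{5}$$

We construct continuous selections $y=y_0\le y_1\le\cdots$ of $G-\operatorname{int}S$. Given $y_n$, let $C_n=\{t\in C:\xi(y_n(t))\le r\}$ and
$$\Phi(t)=\{w\in G(t)-\operatorname{int}S:\ w>y_n(t),\ \text{and }\varphi(w-y_n(t))>\delta\text{ if }t\in C_n\}.$$
These sets are convex. There is a $c\in G(t)$ with $c>y_n(t)$, and (4) and (5) show that $c-\varepsilon k\in\Phi(t)$ for small $\varepsilon>0$. Since $C_n$ is closed, each set $\{t:w\in\Phi(t)\}$ is open. Let $y_{n+1}$ be a continuous selection of $\Phi$, given by Lemma 1.1.

The sets $C_n$ decrease. If $t\in C_n$, the construction and (4) give
$$\min_T\varphi\circ y+n\delta\le\varphi(y_n(t))\le\max_K\varphi+p\delta.$$
Thus $C_n$ is empty for large $n$, and we take $y'=y_n$. $\square$

The remaining two lemmas are needed only for Theorem 3.2. They use induction over skeleta, a standard device in selection and approximation theory; compare [5, 18].

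**Definition 2.2** For $E,E'\subset V$, write $E\prec E'$ if $E\subset E'$ and every continuous map from the boundary of a simplex of positive dimension into $E$ extends to a continuous map of the simplex into $E'$.

An *$n$-ladder* on a topological space $T$ consists of finite families $\mathcal L_0,\dots,\mathcal L_n$ of pairs $(A,E)$, with $A\subset T$ closed and $E\subset V$ nonempty, such that
$$\bigcup\{E:(A,E)\in\mathcal L_{i-1},\ A\cap A'\ne\emptyset\}\prec E'\qquad\text{for all }(A',E')\in\mathcal L_i,\ 1\le i\le n.$$
Its *domain* is the open set $\bigcap_{i=0}^n\bigcup_{(A,E)\in\mathcal L_i}\operatorname{int}A$.

**Lemma 2.5** *Let $\theta$ be a continuous map from an $n$-dimensional polytope $P$ into the domain of an $n$-ladder. There is a continuous $\rho:P\to V$ such that, for each $p\in P$, some pair $(A,E)$ of the ladder satisfies $\theta(p)\in A$ and $\rho(p)\in E$.*

**Proof.** By Lebesgue's covering lemma, $P$ has a triangulation in which every $i$-simplex $\Delta$ satisfies $\theta(\Delta)\subset A_\Delta$ for some $(A_\Delta,E_\Delta)\in\mathcal L_i$. We define $\rho$ on successive skeleta so that $\rho(\Delta)\subset E_\Delta$. This is possible at the vertices, since the sets $E_\Delta$ are nonempty. If $\Delta'$ is a facet of $\Delta$, then $A_{\Delta'}$ meets $A_\Delta$. The ladder condition therefore extends $\rho$ from $\partial\Delta$ to a map of $\Delta$ into $E_\Delta$. $\square$

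The following lemma is related in spirit to the theorems on connectedness and contractibility of efficient sets in [11].

**Lemma 2.6** *Let $X_0$ be compact, and let $G$ be $S$-u.s.c. and $S$-quasiconcave on $X_0$, with each $G(u)-S$ convex. Suppose that $\xi\ge m$ on $\operatorname{Max}_WG(X_0)$, and let $r<m$. Then*
$$\Omega=\{y\in G(X_0)-\operatorname{int}S:\xi(y)>r\}$$
*is nonempty, and each nonempty compact $B\subset\Omega$ satisfies $B\prec B'$ for some compact $B'\subset\Omega$.*

**Proof.** By compactness and Lemma 2.1(v), the set $G(X_0)$ is bounded above, and $d:=d_{G(X_0)}=\max_ud_{G(u)}$. The function $\pi(y)=y+d(y)k$ is continuous, and $d(\pi(y))=0$. By Lemma 2.1, for every $y$ there is a $c\in G(X_0)$ with $c\ge\pi(y)$, and every such $c$ is weakly maximal. Thus
$$c\in G(X_0),\quad c\ge\pi(y)\quad\Longrightarrow\quad\xi(c)\ge m.\tag{6}$$
For such a $c$ and small $\varepsilon>0$, we have $c-\varepsilon k\in\Omega$. Hence $\Omega\ne\emptyset$.

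Given $B$, choose $\eta>0$ such that $m>r+2\eta$ and $\xi>r+4\eta$ on $B$. Applying Lemma 1.1 to open balls, we obtain a polytope $P\subset V$ and a continuous $s:B\to P$ with $\|s(y)-y\|<\eta$. It suffices to find a continuous map
$$\rho_1:P\to\Omega\quad\text{with}\quad\rho_1(p)\ge\pi(p)-2\eta k\quad\forall p\in P.\tag{7}$$
Indeed, for $y\in B$ we have $d(s(y))>-\eta$, so $\rho_1(s(y))\ge y-4\eta k$. Also $y-4\eta k\in\Omega$, and $\Omega$ contains the segment between any two of its points that are comparable. The inclusion $B\to\Omega$ is therefore homotopic to $y\mapsto y-4\eta k$, then to $\rho_1\circ s$, and then to a constant, because $P$ is convex. The image of the whole homotopy serves as $B'$.

*Step 1: local sets.* Put $T=X_0\times P$ and
$$C=\{(u,p)\in T:d_{G(u)}(\pi(p))\ge0\}.$$
This set is nonempty and compact. For $t=(u,p)\in T$ and $\varepsilon>0$, define
$$E_\varepsilon(t)=\{w\in G(u)+\varepsilon k-\operatorname{int}S:\ w>\pi(p)-\varepsilon k,\ \xi(w)>m-\varepsilon\}.$$
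These sets increase with $\varepsilon$, and by (6) they are nonempty for $t\in C$. Since $G$ is $S$-u.s.c. and $\pi$ is continuous,
$$E_{\varepsilon/2}(t')\subset E_\varepsilon(t)\quad\text{for all }t'\text{ near }t.\tag{8}$$

We claim that for each $t=(u,p)\in C$ and $\varepsilon>0$ there is an $\varepsilon'\in(0,\varepsilon)$ with
$$E_{\varepsilon'}(t)\prec E_\varepsilon(t).\tag{9}$$
Let $K=G(u)\cap(\pi(p)+S)$ and $\delta=\varepsilon/3$. The set $K$ is nonempty and compact, and $\xi\ge m$ on it. By compactness of $G(u)$, choose $\varepsilon'\in(0,\delta/2)$ such that
$$c\in G(u),\quad c\ge\pi(p)-2\varepsilon'k\quad\Longrightarrow\quad\operatorname{dist}(c,K)<\delta/2.$$
Let $\Delta$ be a simplex and let $b:\partial\Delta\to E_{\varepsilon'}(t)$ be continuous. Extend $b$ continuously to a map of $\Delta$ into the convex set
$$D=(G(u)+\varepsilon'k-\operatorname{int}S)\cap(\pi(p)-\varepsilon'k+\operatorname{int}S).$$
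Apply Lemma 2.4 on all of $\Delta$ to the constant mapping $G(u)+\varepsilon'k$, the selection $b$, and the level $m-\varepsilon$. Condition (4) holds by the choice of $\varepsilon'$. We obtain a continuous $b'\ge b$ with values in $D$ and $\xi\circ b'>m-\varepsilon$. Thus $b'(\Delta)\subset E_\varepsilon(t)$. Over $\partial\Delta$, the segments from $b$ to $b'$ lie in $E_{\varepsilon'}(t)$. So $b|_{\partial\Delta}$ is null-homotopic in $E_\varepsilon(t)$, which proves (9).

*Step 2: a ladder.* Let $n=\dim P$ and $\varepsilon_n=\eta/2$. We construct $\mathcal L_n,\dots,\mathcal L_0$ in this order. Given $\varepsilon_i$, choose for each $t=(u,p)\in C$ a number $\varepsilon'_t$ satisfying (9) with $\varepsilon=\varepsilon_i$. Using (8), choose a closed neighborhood $A_t$ of $t$ in $T$ such that
$$E_{\varepsilon'_t/2}(t')\subset E_{\varepsilon'_t}(t),\qquad\|\pi(p')-\pi(p)\|\le\eta/2\qquad\forall t'=(u',p')\in A_t.$$
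If $i<n$, require also that $A_t$ miss every closed set of $\mathcal L_{i+1}$ that does not contain $t$. Retain finitely many points $t$ such that the interiors of the $A_t$ cover $C$. Let $\mathcal L_i$ consist of the corresponding pairs $(A_t,E_{\varepsilon_i}(t))$, and let $\varepsilon_{i-1}$ be the least of the corresponding numbers $\varepsilon'_t/2$.

If a set $A_{t'}$ of level $i-1$ meets a set $A_t$ of level $i$, then $t'\in A_t$, and hence
$$E_{\varepsilon_{i-1}}(t')\subset E_{\varepsilon'_t}(t)\prec E_{\varepsilon_i}(t).$$
The middle set does not depend on $t'$. We have therefore built an $n$-ladder, and its domain $O$ contains $C$.

*Step 3: proof of (7).* The upper semicontinuous function $d_{G(u)}(\pi(p))$ is negative on the compact set $T\setminus O$. So there is a $\gamma>0$ such that it is at most $-\gamma$ there. The sets
$$\{u\in X_0:\pi(p)-\gamma k\in G(u)-\operatorname{int}S\},\qquad p\in P,$$
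satisfy the hypotheses of Lemma 1.1. If $u(p)$ is a continuous selection, then $\theta(p)=(u(p),p)$ lies in $O$. Let $\rho$ be given by Lemma 2.5. Since all $\varepsilon_i\le\eta/2$, we have
$$\rho(p)\ge\pi(p)-\eta k,\qquad\rho(p)-\eta k\in G(X_0)-\operatorname{int}S,\qquad\xi(\rho(p))>m-\eta.$$
Hence $\rho_1=\rho-\eta k$ satisfies (7). $\square$

## 3 MINIMAX THEOREMS WITHOUT JOINT CONTINUITY

We treat separately continuous mappings first, and then semicontinuous ones.

**Theorem 3.1** *Let $X_0$ and $Z_0$ be compact and convex, and let $F:X_0\times Z_0\to2^V$ have nonempty compact values. Assume that:*

(i) *$F$ is continuous in each variable separately;*

(ii) *$F(x,\cdot)$ is $S$-quasiconvex for every $x\in X_0$;*

(iii) *$F(\cdot,z)$ is $S$-quasiconcave for every $z\in Z_0$;*

(iv) *either every $F(x,z)-S$ is convex, or $F$ is jointly continuous.*

*Then*
$$\Gamma(F)\subset\bigcup_{z\in Z_0}\operatorname{Max}_W\bigcup_{x\in X_0}F(x,z)+S.\tag{10}$$
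*If $F$ is jointly continuous, then also $\Gamma(F)\subset\operatorname{Min}W(F)+S$. In that case (2) holds whenever $M(F)\subset\Gamma(F)$.*

**Proof.** Suppose that (10) fails. After translating $F$, we may assume that
$$0\in\Gamma(F)\qquad\text{and}\qquad\xi>0\ \text{ on }W(F).\tag{11}$$
Each $F(X_0,z)$ is compact. Write $d_z=d_{F(X_0,z)}$. By Lemma 2.1(v), the function $d_z(y)=\sup_xd_{F(x,z)}(y)$ is lower semicontinuous in $(z,y)$. Call $y:Z_0\to V$ *admissible* if it is continuous and $d_z(y(z))>0$ for all $z$.

We shall find $r>0$ and a continuous $\tau:Z_0\to X_0$ such that
$$\max\xi\bigl(F(\tau(z),z)\bigr)\ge r\qquad\forall z\in Z_0.\tag{12}$$
This contradicts Lemma 2.2.

*Case 1: every $F(x,z)-S$ is convex.* The open sets $\{z:d_z(-nk)>0\}$, $n\in\mathbb N$, increase and cover $Z_0$. Hence some constant function is admissible.

Call $A\subset Z_0$ *removable* if, for each admissible $y$, there is an admissible $y'\ge y$ with $\xi\circ y'>0$ on $A$. Subsets of removable sets are removable. Since $\xi$ is nondecreasing, finite unions of removable sets are removable too. Let $U$ be the union of all relatively open removable subsets of $Z_0$. Then every compact subset of $U$ is removable.

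We claim that $U=Z_0$. Otherwise $Z'=Z_0\setminus U$ is nonempty and compact. Apply Lemma 1.2 to $F$ on $X_0\times Z'$, with the Hausdorff distance, and let $z_0\in Z'$ be the resulting point. The set $K=\operatorname{Max}_WF(X_0,z_0)$ is nonempty and compact. By (11), there is a $\delta>0$ with $\xi\ge3\delta$ on $K$. By compactness and Lemma 2.1(ii), choose $\eta\in(0,\delta/2)$ such that
$$c_0\in F(X_0,z_0),\quad d_{z_0}(c_0)\le3\eta\quad\Longrightarrow\quad\operatorname{dist}(c_0,K)<\delta/2.\tag{13}$$
By the choice of $z_0$, there is a closed neighborhood $N$ of $z_0$ in $Z_0$ such that, with $C=N\cap Z'$,
$$h\bigl(F(x,z),F(x,z_0)\bigr)\le\eta\qquad\forall x\in X_0,\ z\in C.\tag{14}$$
In particular, $|d_z-d_{z_0}|\le\eta$ for $z\in C$. We show that $N$ is removable by raising a given admissible $y$ three times.

First, put $\lambda(z)=\max\{0,\,d_{z_0}(y(z))-2\eta\}$. The set
$$O=\{z\in Z_0:d_z(y(z)+\lambda(z)k)>0\}$$
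is open, and it contains each $z\in C$. If $\lambda(z)=0$, this follows from admissibility. If $\lambda(z)>0$, then $d_z(y(z)+\lambda(z)k)\ge2\eta-\eta>0$. Choose a continuous $\beta:Z_0\to[0,1]$ equal to $1$ on $C$ and to $0$ outside $O$. Then $y_1=y+\beta\lambda k\ge y$ is admissible, and
$$d_{z_0}(y_1(z))\le2\eta\qquad\forall z\in C.\tag{15}$$

Second, Lemma 2.3 gives a continuous $\tau_1:Z_0\to X_0$ such that $G(z)=F(\tau_1(z),z)$ is $S$-l.s.c. and $y_1$ is a selection of $G-\operatorname{int}S$. Let $z\in C$, $c\in G(z)$ and $c\ge y_1(z)$. By (14), there is a $c_0\in F(X_0,z_0)$ with $\|c-c_0\|\le\eta$. By (15), $d_{z_0}(c_0)\le3\eta$. Then (13) gives $\operatorname{dist}(c,K)<\delta$. Lemma 2.4, applied at level $0$, yields an admissible $y_2\ge y_1$ with $\xi\circ y_2>0$ on $C$.

Third, the compact set $\{z\in N:\xi(y_2(z))\le0\}$ misses $C$. It therefore lies in $U$ and is removable. Hence there is an admissible $y_3\ge y_2$ with $\xi\circ y_3>0$ on all of $N$.

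Thus $N$ is removable and $z_0\in U$, a contradiction. This proves the claim, and it follows that $Z_0$ is removable. Choose an admissible $y$ with $r:=\min_{Z_0}\xi\circ y>0$. The map $\tau$ associated with $y$ by Lemma 2.3 satisfies (12).

*Case 2: $F$ is jointly continuous.* Now $d_z(y)$ is continuous in $(z,y)$, and $J=\{(z,c):z\in Z_0,\ c\in F(X_0,z)\}$ is compact. By (11), the nested compact sets
$$\{(z,c)\in J:d_z(c)\le r,\ \xi(c)\le r\},\qquad r>0,$$
have empty intersection. Fix an $r>0$ for which the set is empty. The function $y(z)=(d_z(0)-r)k$ satisfies $d_z(y(z))=r$, so it is admissible. Take $\tau$ from Lemma 2.3. Each $F(\tau(z),z)$ contains a point $c>y(z)$. Then $d_z(c)\le r$, and so $\xi(c)>r$. This proves (12), and (10) is established in both cases.

Finally, in Case 2 the set $W(F)$ is the projection of $\{(z,c)\in J:d_z(c)\le0\}$, and hence is compact. Lemma 1.3 gives $W(F)+S=\operatorname{Min}W(F)+S$. $\square$

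**Remark 3.1** Case 2 follows the familiar pattern of nonlinear scalarization and a fixed point argument, as in Luc and Vargas [12]. The main new point is Case 1. In both cases, the proof for a given $a\in\Gamma(F)$ uses (ii) only through the convexity of the sets $\{z:F(x,z)\subset a+tk-S\}$, $t\in\mathbb R$.

**Corollary 3.1** *Let $X_0$ and $Z_0$ be compact and convex. Let $f:X_0\times Z_0\to V$ be separately continuous, $S$-quasiconcave in $x$ and $S$-quasiconvex in $z$. Then*
$$\bigcap_{x\in X_0}\bigl(\operatorname{Min}_Wf(x,Z_0)+S\bigr)\subset\bigcup_{z\in Z_0}\operatorname{Max}_Wf(X_0,z)+S,$$
$$\bigcap_{z\in Z_0}\bigl(\operatorname{Max}_Wf(X_0,z)-S\bigr)\subset\bigcup_{x\in X_0}\operatorname{Min}_Wf(x,Z_0)-S.$$
*If $f$ is jointly continuous, the right side of the first inclusion equals $\operatorname{Min}W(f)+S$, and so (3) implies (2).*

**Proof.** The first intersection lies in $\Gamma(f)$, and each $f(x,z)-S$ is convex, so Theorem 3.1 applies. For the second inclusion, apply the first to $-f$ with the variables exchanged. The last assertion was shown at the end of the proof of Theorem 3.1. $\square$

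**Remark 3.2** Corollary 3.1 contains Ferro's inequality (2) and both conclusions of [7, Corollary 3.1]. Regarding Ferro's question, it shows that $S$-convexity in $z$ may be relaxed to $S$-quasiconvexity, and that proper $S$-quasiconcavity in $x$ may be relaxed to $S$-quasiconcavity at the same time.

If the values of $F$ are compared as sets, condition (iv) is unnecessary.

**Corollary 3.2** *Let $X_0$, $Z_0$ and $F$ satisfy the hypotheses of Theorem 3.1 other than (iv). For every $a\in\Gamma(F)$ there is a pair $(\bar x,\bar z)$ such that $F(\bar x,\bar z)\subset a-S$ and no $x\in X_0$ satisfies $F(\bar x,\bar z)\subset F(x,\bar z)-\operatorname{int}S$.*

**Proof.** We may take $a=0$. Order the Banach space $\ell^\infty(V)$ of bounded real functions on $V$ pointwise, with the constant $\mathbf 1$ in the role of $k$. Put $f(x,z)=d_{F(x,z)}-d_{\{0\}}$. By Lemma 2.1(iv), $f$ maps into $\ell^\infty(V)$ and is separately continuous. For $g\in\ell^\infty(V)$, the set
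$$\{x:f(x,z)\ge g\}=\bigcap_{y\in V}\{x:y+(g(y)-\xi(y))k\in F(x,z)-S\}$$
is convex. Moreover, $f(x,z)\le t\mathbf 1$ if and only if $F(x,z)\subset tk-S$. One implication is Lemma 2.1(iv), and the other follows by evaluating at the points of $F(x,z)$.

By Theorem 3.1 and Remark 3.1, there is a pair $(\bar x,\bar z)$ such that $f(\bar x,\bar z)\le0$ and $f(\bar x,\bar z)\in\operatorname{Max}_Wf(X_0,\bar z)$. Suppose that $F(\bar x,\bar z)\subset F(x,\bar z)-\operatorname{int}S$. By compactness, $F(\bar x,\bar z)\subset F(x,\bar z)-\varepsilon k-S$ for some $\varepsilon>0$. Then $f(x,\bar z)\ge f(\bar x,\bar z)+\varepsilon\mathbf 1$, contrary to weak maximality. $\square$

In the examples below, $V=\mathbb R^2$ and $S=\mathbb R^2_+$. The first explains why we do not use (H).

**Example 3.1** Let $X_0=Z_0=[0,1]$, and let $F(x,z)$ be the segment from $(1-z,z)$ to $(1,2z)$. Equivalently,
$$F(x,z)=(1-z)(1,0)+z\operatorname{co}\{(0,1),(1,2)\}.$$
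This mapping is jointly continuous and has compact convex values. It is a union of affine functions of $z$, so it is naturally $S$-quasiconvex in $z$. It does not depend on $x$, so the convexity condition of [7] in $x$ holds trivially.

For every $x$,
$$\operatorname{Min}_WF(x,Z_0)=M(F)=\operatorname{co}\{(1,0),(0,1)\}.$$
Thus (3) and its analogue for $\operatorname{Min}_WF(x_0,Z_0)$ hold. Since $F(x,0)=\{(1,0)\}$, so does (H). All hypotheses of [7, Theorem 3.1] are therefore satisfied. However,
$$\operatorname{Max}_WF(X_0,z)=\{(1,2z)\},\qquad\operatorname{Min}W(F)=\{(1,0)\},$$
and $(0,1)\notin(1,0)+S$. Both conclusions of that theorem fail. The gap lies in the proof of [7, Lemma 2.4], which treats Gerstewitz's function as constant on a weakly minimal set. The single-valued statement in [7] is correct, by Corollary 3.1.

**Example 3.2** Let $X_0=Z_0$ be the closed unit ball of $\ell^2$ with the weak topology. For bounded operators $A_i$, vectors $b_i,c_i\in\ell^2$ and continuous monotone functions $g_i:\mathbb R\to\mathbb R$, put
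$$f_i(x,z)=g_i\bigl(\langle A_ix,z\rangle+\langle b_i,x\rangle+\langle c_i,z\rangle\bigr),\qquad i=1,2.$$
Corollary 3.1 applies to every such $f=(f_1,f_2)$.

In particular, take $f(x,z)=(\langle Ax,z\rangle,-\langle Ax,z\rangle)$, where $Ae_n=(1-1/n)e_n$ on the standard basis. This function is neither jointly continuous nor properly $S$-quasiconcave in $x$. Here $W(f)=\{(t,-t):|t|<1\}$, so $W(f)+S$ is not closed. Thus Theorem 3.1 does not follow from the next theorem simply by taking closures.

**Theorem 3.2** *Let $X_0$ be compact and convex, let $Z_0$ be convex, and let $F:X_0\times Z_0\to2^V$ have nonempty compact values. Assume that:*

(i) *$F(x,\cdot)$ is $S$-l.s.c. and $S$-quasiconvex for every $x\in X_0$;*

(ii) *$F(\cdot,z)$ is $S$-u.s.c. and $S$-quasiconcave for every $z\in Z_0$;*

(iii) *every $F(x,z)-S$ is convex.*

*Then*
$$\Gamma(F)+\operatorname{int}S\subset\bigcup_{z\in Z_0}\operatorname{Max}_W\bigcup_{x\in X_0}F(x,z)+S.\tag{16}$$

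**Proof.** Every point of $\operatorname{int}S$ dominates a positive multiple of $k$. After a translation, it is therefore enough to show that $0\in\Gamma(F)$ implies $2rk\in W(F)+S$ for all $r>0$. Suppose that this fails for some $r$. Then $\xi>2r$ on $W(F)$.

Take the polytope $P\subset Z_0$ given by Lemma 2.2 for this $r$, and let $n=\dim P$. By Lemma 2.1(v), the set
$$\Omega=\{(z,y)\in P\times V:\ y\in F(X_0,z)-\operatorname{int}S,\ \xi(y)>r\}$$
is open. Lemma 2.6, with $m=2r$, applies to each section $\Omega(z)$. We construct a continuous selection of these sections. This step is a finite-dimensional form of Uspenskij's selection theorem [18].

We build an $n$-ladder on $P$ in the order $\mathcal L_0,\dots,\mathcal L_n$. At level $0$, let $B_z$ be any one-point subset of $\Omega(z)$. At level $i>0$, let
$$B_z=\bigcup\{E:(A,E)\in\mathcal L_{i-1},\ z\in A\}.$$
By induction, $B_z$ is a nonempty compact subset of $\Omega(z)$. Lemma 2.6 gives a compact $E_z\subset\Omega(z)$ with $B_z\prec E_z$. Since $\Omega$ is open, $z$ has a closed neighborhood $A_z$ in $P$ with $A_z\times E_z\subset\Omega$. If $i>0$, shrink $A_z$ so that it misses every closed set of $\mathcal L_{i-1}$ that does not contain $z$. Let $\mathcal L_i$ consist of finitely many pairs $(A_z,E_z)$ such that the interiors of the $A_z$ cover $P$.

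The result is an $n$-ladder with domain $P$. Lemma 2.5, applied to the identity of $P$, gives a continuous $y:P\to V$ whose graph lies in $\Omega$. By Lemma 2.3, there is a continuous $\tau:P\to X_0$ such that each $F(\tau(z),z)$ contains a point $c>y(z)$. Such a point satisfies $\xi(c)>r$, which contradicts the choice of $P$. $\square$

**Remark 3.3** For a real function $f$, every number greater than $\sup_x\inf_zf(x,z)$ lies in $\Gamma(f)$, and $W(f)=\{\max_xf(x,z):z\in Z_0\}$. Thus (16) gives (1) under exactly the hypotheses of Sion's theorem stated in Section 1. Condition (iii) is automatic when $F$ is single-valued and when $V=\mathbb R$. We do not know whether it can be dropped in general, nor whether Theorem 3.1 holds without its condition (iv).

For real functions and compact $Z_0$, the infimum on the left of (1) is attained, so $\operatorname{int}S$ may be omitted from (16). This fails already for two criteria.

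**Example 3.3** Let $X_0=[-1,1]$ and $Z_0=[0,1]$. Put $q(x)=1-x$ for $x\le0$ and $q(x)=-x$ for $x>0$. Define $f=(f_1,f_2)$ by
$$f_1(x,z)=\begin{cases}x-3,&z=0,\\ q(x),&z>0,\end{cases}\qquad f_2(x,z)=\begin{cases}x,&z<1,\\ -x-3,&z=1.\end{cases}$$
Each component is monotone and upper semicontinuous in $x$, and monotone and lower semicontinuous in $z$. So Theorem 3.2 applies. We have $f(x,0)\le0$ for $x\le0$ and $f(x,1)\le0$ for $x>0$. Hence $0\in\Gamma(f)$.

On the other hand,
$$\operatorname{Max}_Wf(X_0,0)=\{(-2,1)\},\qquad\operatorname{Max}_Wf(X_0,1)=\{(2,-2)\}.$$
For $0<z<1$, every value $f(x,z)=(q(x),x)$ has a positive coordinate. Therefore $0\notin W(f)+S$. The term $\operatorname{int}S$ in (16) is thus necessary, and separate continuity in Theorem 3.1 cannot be replaced by the semicontinuity assumptions of Theorem 3.2.
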